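# The Approximability of Edge-Connected Activation Networks: A Classification by Activation Function

Claude

*Autonomous unpublished manuscript*

## Abstract

In an activation network one pays for a level at every vertex, and an edge is available when the levels of its endpoints satisfy its activation function. Panigrahi, who introduced the model, asked which structural property of these functions makes good approximation possible. We answer this question for edge-connectivity requirements. To every class $\Gamma$ of activation functions that is closed under scaling and under exchanging the endpoints, we attach a number $\varepsilon\in[0,\infty]$, its *elasticity*. We prove the following.

1. Arbitrary pairwise edge-connectivity requirements of at most $k$ can be met within a factor $O(k+\min\{\varepsilon,\log n\})$ of the optimal cost.
2. Suppose that some function in $\Gamma$ is not always on. Then for every fixed $k$, no constant ratio below $c(k+\varepsilon)$ is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, where $c>0$ is an absolute constant. This holds already for spanning $k$-edge-connected subgraphs. In particular, the known ratio $2k$ for minimum power $k$-edge-connectivity is optimal up to a constant.
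3. For installation costs with unrestricted tower heights, spanning $k$-edge-connectivity has an $O(\log n)$-approximation for every $k$, with no loss in connectivity.

## 1 Introduction

Activation networks were proposed by Panigrahi [23] as a common model for design problems in wireless networks. We are given a simple undirected graph $(V,E)$ on $n$ vertices and choose a *level* $x_v\ge0$ at each vertex, at total cost $x(V)=\sum_v x_v$. An edge $uv$ is *active* if its *activation function* satisfies $f_{uv}(x_u,x_v)=1$.

We specify a function $f$ by a finite nonempty list of pairs of nonnegative rationals, and $f(x,y)=1$ iff $x\ge a$ and $y\ge b$ for some listed pair $(a,b)$. Equivalently, $f$ is a monotone lookup table over a finite domain containing $0$. We consider the following requirements on the active edges.

- **Generalized Steiner Activation Network (GSAN).** Each pair $u,v$ needs $r_{uv}\le k$ edge-disjoint paths.
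- **Minimum Edge-connected Activation Network (MEAN).** This is GSAN with $r_{uv}=k$ for all pairs.
- **Minimum Steiner Activation Network (MSAN).** This is GSAN with $k=1$.

Panigrahi gave $O(\log n)$-approximations for MSAN and for MEAN with $k\le 2$, and proved a matching lower bound for $k=1$. Nutov [20, 21] obtained $O(k\log n)$ for GSAN; see also Fukunaga [7]. With ordinary edge costs, by contrast, the same requirements admit a 2-approximation [11]. The concluding section of [23] asks whether this difference comes from a structural property of the activation functions, and whether such a property can be identified and exploited.

One sufficient property is known. A function has *slope* at most $\theta$ if the two entries of each listed pair are within a factor $\theta$ of each other. Ratios logarithmic in the slope are known for edge cover [15] and edge multicover [3]. We will see that bounded slope is not necessary.

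**Classes.** A *class* $\Gamma$ is a set of activation functions that is closed under exchanging the two arguments and under multiplying all listed numbers by a positive rational. It is *nontrivial* if $f(0,0)=0$ for some $f\in\Gamma$. An instance is *over* $\Gamma$ if all its functions belong to $\Gamma$.

**Elasticity.** Suppose that the first endpoint of an edge already has level $\xi$. The remaining price of the edge is
$$g_f(\xi)=\min\{\max(a-\xi,0)+b:\ f(a,b)=1\}.$$
The function $g_f$ is nonincreasing and 1-Lipschitz.

DEFINITION 1.1. *The elasticity $\varepsilon(\Gamma)$ is the least $\varepsilon\ge0$ such that $g_f(\xi/2)\le2^{\varepsilon}g_f(\xi)$ for all $f\in\Gamma$ and all $\xi\ge0$. It is $\infty$ if there is no such number.*

Here are some examples.

- **Power optimization.** The only listed pair is $(\tau,\tau)$. Then $\tau\le g_f\le2\tau$, so $\varepsilon\le1$.
- **Slope at most $\theta$.** If the listed pair $(a,b)$ attains $g_f(\xi)$, then $g_f(\xi/2)\le a+b\le(1+\theta)g_f(\xi)$. Hence $\varepsilon\le\log_2(1+\theta)$.
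- **Product of gains.** The listed pairs are $(2^i\tau,2^{-i}\tau)$ for $|i|\le j$, with $j$ arbitrary. The slope is unbounded. However, a listed pair $(a,b)$ either has $a\le b$ or can be replaced by $(a/2,2b)$, so $\varepsilon\le1$.
- **Installation cost optimization.** The edge is active when $\alpha_{u,uv}x_u+\alpha_{v,uv}x_v\ge\tau_{uv}$, with positive coefficients. One endpoint can activate the edge alone, so $g_f$ reaches zero and $\varepsilon=\infty$.

### 1.1 Our Results

Our main algorithmic result is the following.

THEOREM 1.1. *GSAN over any class $\Gamma$ has a deterministic polynomial-time algorithm with ratio $O(k+\min\{\varepsilon(\Gamma),\log n\})$. Here $k$ may be part of the input, and the hidden constant is absolute.*

Even for unrestricted functions this improves on the ratio $O(k\log n)$. Two lower bounds show that both $\varepsilon$ and $k$ are necessary.

THEOREM 1.2. *There is an absolute constant $c>0$ such that, for every class $\Gamma$, every fixed $k\ge1$ and every constant $1\le\alpha<c\,\varepsilon(\Gamma)$, it is NP-hard to approximate MEAN over $\Gamma$ within $\alpha$.*

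THEOREM 1.3. *For every nontrivial class $\Gamma$ and every fixed $k\ge96$, MEAN over $\Gamma$ has no polynomial-time $(k/96)$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Together, these theorems give the classification.

COROLLARY 1.1. *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix a nontrivial class $\Gamma$ and an integer $k\ge1$. Then MEAN and GSAN over $\Gamma$ have constant-factor approximations if and only if $\varepsilon(\Gamma)<\infty$. In that case the best ratio is $\Theta(k+\varepsilon(\Gamma))$, with absolute constants.*

So for bounded requirements, the property sought in [23] is finite elasticity. For unbounded requirements, no nontrivial class has a constant ratio. The standard encoding of edge costs, which places each cost on a subdivision vertex, therefore owes its 2-approximation to the shape of the graph.

To our knowledge, Theorem 1.3 is new already for power optimization. There the known ratios are $2k$ [4] and $O(\sqrt n)$ [10], and there is evidence against a polylogarithmic ratio [16]. The theorem shows that $2k$ is optimal up to a constant. This contrasts with the case of a single demand pair in a simple graph, which has ratio $O(\sqrt k)$ [22].

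The lower bounds concern ratios independent of $n$. For the application that motivated [23], a logarithmic ratio removes the dependence on $k$ altogether.

THEOREM 1.4. *MEAN with installation costs has a polynomial-time $O(\log n)$-approximation, with $k$ part of the input. We assume that heights are unrestricted, or that their domain contains $0$ and every value $\tau_{uv}/\alpha_{v,uv}$.*

The algorithm of [23] for this problem has ratio $O(\log n\log k)$ and guarantees only connectivity $\lceil k/2\rceil$. Our ratio matches the lower bound proved there for $k=1$.

### 1.2 Our Techniques

**Raising connectivity by one.** We run the primal-dual algorithm of Williamson, Goemans, Mihail and Vazirani [25] on the remaining edge prices and record its history. We then raise levels greedily so as to merge many of its growing sets. A reverse deletion on the *recorded* history turns these mergers into savings. Improving a reference solution greedily goes back to Zelikovsky [27], and related ways of improving a primal-dual run appear in recent work on Steiner forest [1, 9].

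**Using elasticity.** We compare our solution with the optimal levels scaled by $2^{-l}$, for decreasing $l$. Each stage must reduce edge prices by a factor of about $2^\varepsilon$. This takes about $\varepsilon$ halvings, and a halving in stage $l$ costs only $O(2^{-l})$ times the optimum.

**Arbitrary $k$.** Running $k$ augmentations in sequence would give $O(k(1+\varepsilon))$. Instead, we keep a full solution in $k$ layers and improve all expensive layers with one purchase of levels. Edges displaced from a layer move to the layer below, so the layers can be treated independently within a round.

**Hardness.** Theorem 1.2 is a reduction from set cover with bounded set size. For Theorem 1.3 we randomly sparsify a 2-to-1 game. Sparsification is a standard route to bounded-degree hardness [24, 17], but the usual union bound over labelings is too weak here. We show that a dense subgraph of the label graph has a short description using half of the constraints, and we test it on the other half.

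### 1.3 Roadmap

Section 2 proves Theorems 1.2 and 1.3. Section 3 proves Theorem 1.4, and Section 4 proves Theorem 1.1. The three sections can be read independently.

## 2 Hardness of Approximation

Both reductions use *cheap edges*. These carry a function from $\Gamma$ that is scaled down so far that activating all of them costs less than a prescribed positive amount.

### 2.1 Dependence on the Elasticity

Trevisan [24] showed that set cover with sets of size at most $M$ is NP-hard to approximate within $\ln M-O(\ln\ln M)$. In particular, there is a constant $M_0\ge2$ such that ratio $\frac12\ln M$ is NP-hard for every $M\ge M_0$.

*Proof of Theorem 1.2.* Let $M=M_0+\lceil e^{16\alpha}\rceil$. If $c$ is small enough, then $M<2^{\varepsilon(\Gamma)}$. Hence $g_f(\xi/2)>Mg_f(\xi)$ for some $f\in\Gamma$ and some $\xi>0$, which by continuity may be taken rational. Put $\beta=g_f(\xi/2)/M$, so that $\beta>g_f(\xi)$. The Lipschitz property gives $M\beta<\beta+\xi/2$, and so $M\beta<\xi$. It follows that

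- $f(2\xi,\beta)=1$, and
- if $f(a,b)=1$ and $a\le\xi/2$, then $b\ge M\beta$.

Let $m=\lfloor\xi/(M\beta)\rfloor$, so that $\xi/2\le mM\beta\le\xi$.

Take a set cover instance with sets of size at most $M$ and optimum $s$. Create one vertex per set and $k+1$ extra vertices, and join all of these by cheap edges. Create $m$ copies of every element. Join each copy by cheap edges to $k-1$ extra vertices. Also join it to every set containing the element, using the function $f$ with the set as first argument.

Give level $2\xi$ to the sets of an optimal cover and level $\beta$ to all copies, and activate the cheap edges at cost at most $\xi$. The result is $k$-edge-connected. There are at most $Ms$ elements, so the cost is at most $2\xi s+Ms\cdot m\beta+\xi\le4\xi s$.

Conversely, in a solution of cost $C$ every copy has an active edge to a set. Select the sets of level above $\xi/2$. If an element is left uncovered, its copies cost at least $mM\beta\ge\xi/2$ in total, and we select one more set for it. This gives a cover of size at most $2C/\xi$. An $\alpha$-approximation for MEAN therefore approximates set cover within $8\alpha\le\frac12\ln M$. ∎

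### 2.2 Dependence on the Connectivity

We now prove Theorem 1.3. By Theorem 1.2 we may assume $\varepsilon(\Gamma)<\infty$. Take $f\in\Gamma$ with $f(0,0)=0$. If $g_f(\xi)=0$ for some $\xi$, then repeated halving and continuity give $g_f(0)=0$, which is false. The same holds with the arguments exchanged, so all listed numbers are positive. After scaling and possibly exchanging arguments, there is an integer $a\ge1$ such that
$$f(a,1)=1,\qquad\text{and}\qquad f(x,y)=1\ \text{ implies }\ x,y\ge1.\tag{2.1}$$

A *game* is a bipartite multigraph of left and right variables, with no isolated variables. Each of its edges is a *constraint*: a nonempty set of allowed label pairs, in which each label of either variable occurs at most twice. The *value* of the game is the largest fraction of constraints satisfied by a labeling. We use the 2-to-1 Games Theorem with imperfect completeness.

THEOREM 2.1 ([13, 6, 2, 14]). *For every $\eta>0$ there is a $q$ such that, for games with at most $q$ labels per variable, it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.*

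**Constants.** Let $\Delta=1000ak^2$ and $\Lambda=4k\Delta$. Choose $\eta>0$ such that
$$100\eta k(a+1)\le1\qquad\text{and}\qquad4(2\Delta+1)^2(32e\eta\Lambda^3)^{1/(32\Lambda)}\le\tfrac1{100}.\tag{2.2}$$
Let $q$ be given by Theorem 2.1. Choose an integer $h\ge1$ with $(2eqh)^{1/h}\le2$, and put $N=1000h(ak^2)^h$. Note that $\eta$ is fixed before $q$ and $h$.

**The reduction.** Let the game have $m$ constraints. Make $N\deg(u)$ copies of each left variable $u$ and $aN\deg(v)$ copies of each right variable $v$. We call the right copies *blocks*. There are $R=aNm$ blocks and $R/a$ left copies.

Every block draws $k$ *links*, and all $K=kR$ links are drawn independently. A link of a block of $v$ picks a uniformly random constraint at $v$. It then joins the block to a uniformly random copy of the left variable of that constraint.

The *label graph* has a vertex for every pair consisting of a copy and one of its labels. Each link contributes one edge to the label graph for each allowed pair of its constraint.

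Delete every block that lies on a cycle of at most $2h$ links, counting two parallel links as a cycle. Also delete every block that is linked to a left copy with more than $\Delta$ links.

The MEAN instance consists of the remaining label graph, which is simple, together with some cheap cliques. Every edge of the label graph carries $f$, with its left endpoint as first argument. All left vertices and $k+1$ extra vertices form one cheap clique. The vertices of each remaining block and $k+1$ further extra vertices form another.

LEMMA 2.1. *With probability at least $0.99$, at least $3R/4$ blocks remain.*

*Proof.* The expected number of links at a given left copy is $ak$. By independence and Markov's inequality, a given block is linked to a copy with more than $\Delta$ links with probability at most $k\cdot ak/\Delta=1/1000$.

Next we count the cycles through a given block that contain $j$ blocks. There are at most $k^2$ choices of the first and last link. Each of the $j-1$ steps to a further block and one of its other links contributes a factor of at most $ak\cdot k$ to the expectation. The last link lands on the required left copy with probability at most $1/N$. So the expected number of these cycles is at most $(ak^2)^j/N$, and the sum over $j\le h$ is at most $1/1000$.

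The expected fraction of deleted blocks is thus at most $1/500$. Markov's inequality finishes the proof. ∎

LEMMA 2.2. *If the value is at least $1-\eta$, then with probability at least $0.99$ there is a solution of cost at most $4R$.*

*Proof.* Fix a labeling of value at least $1-\eta$. With probability at least $0.99$, it violates the constraints of at most $100\eta K$ links. Give level $a$ to the chosen label of every left copy, and level $1$ to the chosen label of every remaining block. This costs at most $2R$.

For every violated link of a remaining block, activate one of its edges at cost $a+1$. By (2.2) this costs at most $R$. Activate the cheap edges at cost at most $R$. Every clique is now $k$-edge-connected, and every block has $k$ active edges to the left clique. ∎

For the converse, call a set $U$ of vertices of the label graph *thin* if it has at most $\Lambda$ vertices in each copy. A link *hits* $U$ if one of its edges has both ends in $U$.

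Suppose the links are colored red and blue. The *red graph* is the label graph formed by the red links, before the deletion of blocks, with the left copies that have more than $\Delta$ red links removed. Its maximum degree is at most $2\Delta$. Call $U$ *describable* if it is thin, $|U|\le K$, and $U$ can be partitioned into connected sets of the red graph with at least $h$ vertices each.

LEMMA 2.3. *If the value is at most $\eta$, then with probability at least $0.99$ the following holds for every coloring: each describable set is hit by fewer than $K/(32\Lambda)$ blue links.*

*Proof.* First fix a thin set $U$, and let $\mu$ be the expected number of links that hit it. Label each variable by choosing one of its copies uniformly, and then choosing uniformly one of the labels that $U$ contains in that copy (or any label, if there is none).

A uniformly chosen link consists of a uniform constraint and independent uniform copies of its two variables. So our labeling satisfies an expected fraction of at least $\mu/(K\Lambda^2)$ of the constraints. Hence $\mu\le\eta\Lambda^2K$.

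Now fix one of the $2^K$ colorings before the links are drawn, and condition on the red links. This determines the describable sets, which we count by encoding them.

Choose a root and a spanning tree in each part of $U$. There are at most $K/h$ roots among at most $2qK$ vertices, so there are at most $(2eqh)^{K/h}\le2^K$ choices for the set of roots. Traverse the trees depth first, in a fixed order of the roots. Each step either moves to one of at most $2\Delta$ neighbors or finishes the current vertex, and there are at most $2K$ steps. So there are at most $2^K(2\Delta+1)^{2K}$ describable sets.

The blue links are independent of one another and of the red links. By the Chernoff bound, a fixed thin set is hit by at least $s=K/(32\Lambda)$ of them with probability at most $(e\mu/s)^s\le(32e\eta\Lambda^3)^s$. By (2.2), the sum of these probabilities over all colorings and describable sets is at most $100^{-K}$. ∎

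LEMMA 2.4. *If the conclusions of Lemmas 2.1 and 2.3 hold, then every solution costs more than $K/24$.*

*Proof.* Suppose a solution costs at most $K/24$. Let $U_0$ be the set of vertices of the label graph with level at least $1$. Then $|U_0|\le K/24$, and by (2.1) every active edge of the label graph has both ends in $U_0$.

Call a copy *heavy* if it has more than $\Lambda$ vertices in $U_0$. At most $\Delta|U_0|/\Lambda\le R/4$ of the remaining blocks are heavy or linked to a heavy copy. At least $R/2$ other blocks remain, and at least $k$ active edges leave each of them. These edges form a graph with at least $K/2$ edges on a thin subset of $U_0$.

Repeatedly remove vertices of degree at most $6$ from this graph. We are left with a graph $J$ that has at least $K/2-6|U_0|\ge K/4$ edges and minimum degree at least $7$. A link contributes at most two edges at any vertex, so each vertex of $J$ has edges in at least four links.

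Color the links red or blue uniformly and independently. Call a vertex *deep* if its component in the red subgraph of $J$ has at least $h$ vertices.

Fix an edge of $J$ and an endpoint $y$, and condition on the link of this edge being blue. Grow a ternary tree of depth $h$ in $J$ from $y$ as follows. At $y$, use three links other than the conditioned one. At every later vertex, use three links other than the one by which it was reached. No cycle of at most $2h$ links remains, so the copies and links in this tree are all distinct, and the conditioned link is not among them.

Let $\pi_j$ be the probability that a ternary tree of depth $j$ has no red path from the root to a leaf. Then $\pi_0=0$ and $\pi_{j+1}=((1+\pi_j)/2)^3$, so $\pi_j\le1/4$ for all $j$. Hence $y$ is deep with conditional probability at least $3/4$.

Each edge of $J$ is therefore blue with two deep endpoints with probability at least $1/4$. Fix a coloring with at least $K/16$ such edges. The deep vertices form a describable set. A link contains at most $2\Lambda$ edges of $J$, so at least $K/(32\Lambda)$ blue links hit this set. This contradicts the conclusion of Lemma 2.3. ∎

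*Proof of Theorem 1.3.* The reduction runs in randomized polynomial time. With probability at least $0.98$, the optimum is at most $4R$ in the first case of Theorem 2.1, and exceeds $kR/24$ in the second. A $(k/96)$-approximation distinguishes the two cases. ∎

## 3 Global Connectivity Problems

We derive Theorem 1.4 from a statement about buying edges in bundles. Counting small cuts is used in a similar way for capacitated network design in [5].

LEMMA 3.1. *Given a simple graph and a list of edge sets with nonnegative costs, one can find in polynomial time an $O(\log n)$-approximation to the cheapest sublist whose union is spanning and $k$-edge-connected.*

*Proof.* We may assume that a solution exists, so $k<n$. We use Wolsey's theorem [26] twice. It states that for a monotone submodular function with values in $\{0,\dots,P\}$, the greedy algorithm reaches the maximum value at a cost within $1+\ln P$ of the minimum.

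For a sublist $\mathcal A$, let $E(\mathcal A)$ be its union. Double every edge of $E(\mathcal A)$, and let $\phi_1(\mathcal A)$ be the largest total size of $k$ edge-disjoint forests in the doubled graph. This is a matroid rank function applied to a union, so it is monotone and submodular.

For an optimal sublist, the doubled graph is $2k$-edge-connected, and so it has $k$ edge-disjoint spanning trees [19]. The greedy algorithm therefore reaches $\phi_1=k(n-1)$ at $O(\log n)$ times the optimal cost. The resulting union $H$ is $\lceil k/2\rceil$-edge-connected.

Every cut with fewer than $k$ edges in $H$ has size less than twice the minimum cut of $H$. There are $O(n^4)$ such cuts [12], and they can be listed in deterministic polynomial time [18]. Summing over these cuts $\delta(S)$, define
$$\phi_2(\mathcal A)=\sum_S\min\{k,\ |\delta(S)\cap(H\cup E(\mathcal A))|\}.$$
This function is monotone and submodular, its values are $O(kn^4)$, and an optimal sublist makes every term equal to $k$. A second greedy run completes $H$ to a $k$-edge-connected graph, again at $O(\log n)$ times the optimal cost. ∎

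*Proof of Theorem 1.4.* For each vertex $v$ and each value $\xi$ of the form $\tau_{uv}/\alpha_{v,uv}$, list the set of edges $wv$ with $\alpha_{v,wv}\,\xi\ge\tau_{wv}$, at cost $\xi$. The union of a sublist can be activated at no more than the cost of the sublist.

Conversely, as observed in [23], one endpoint of each active edge contributes at least half of its threshold. Given optimal heights $x^*$, take at each vertex $v$ the largest listed set of cost at most $2x^*_v$, if there is one. These sets contain all active edges and cost at most $2x^*(V)$. Now apply Lemma 3.1. ∎

## 4 Steiner Connectivity Problems

We turn to Theorem 1.1. For an edge $e$ with endpoint $v$, let $g_{e,v}$ be the function $g_f$ of $e$ with $v$ as first argument. Given levels $x$, the *price* of $e=uv$ is
$$c_x(e)=\min\{g_{e,u}(x_u),\ g_{e,v}(x_v)\}.$$
Any edge set $F$ can be activated at cost at most $x(V)+c_x(F)$: start from $x$ and add the increments needed by each edge. Raising levels never raises prices. We write $x\vee z$ for the coordinatewise maximum and $\mathbf 1_v$ for the unit vector at $v$.

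### 4.1 Raising Connectivity by One

An edge *crosses* a vertex set if it has exactly one end in it. A *cover* of a family $\mathcal F$ of nonempty proper subsets of $V$ is an edge set that crosses every member. The family is *uncrossable* if, for all $S,S'\in\mathcal F$, it contains both $S\cap S'$ and $S\cup S'$, or both $S\setminus S'$ and $S'\setminus S$. We use three standard facts about uncrossable families [25].

- **(F1)** The members not crossed by a given edge set form an uncrossable family.
- **(F2)** An inclusion-minimal member is contained in, or disjoint from, every member.
- **(F3)** If $F$ is an inclusion-minimal cover, then there is a laminar family of members $\{S_e:e\in F\}$ such that $e$ is the only edge of $F$ that crosses $S_e$. These are called *witness sets*.

Fix an uncrossable family $\mathcal F$, a set of available edges that covers it, and levels $x$. Only available edges are considered in this subsection.

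**The recorded run.** We run the growth phase of [25] with prices $c_x$. At time $t$, each edge $e$ has a load $\ell_e(t)$, which starts at zero. The edge is *tight* if $\ell_e(t)=c_x(e)$.

The *cores* at time $t$ are the minimal members of $\mathcal F$ that no tight edge crosses. By (F1) and (F2) they are pairwise disjoint. Each core adds load at unit rate to every edge crossing it, and we say that this load comes *from* the endpoint inside the core. The run stops when no core is left.

Let $\nu(t)$ be the number of cores, and put $W=\int_0^\infty\nu(t)\,dt$. A cover crosses every core, and loads never exceed prices. Hence
$$W\le c_x(F)\quad\text{for every cover }F.\tag{4.1}$$
By (F2), two vertices that share a core at some time are not separated by any later core.

**The effect of new levels.** Let $z$ be a vector of levels. A core $S$ at time $t$ is *attached* to a vertex $v$ if some edge $e=wv$ with $w\in S$ has $\ell_e(t)\ge g_{e,v}(z_v)$. Join two cores whenever they are attached to the same vertex. Call the resulting connected components *groups*, and let $\gamma_z(t)$ be their number. Define
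$$\Psi(z)=\int_0^\infty\gamma_z(t)\,dt.$$

The run is not repeated for $z$: the cores and loads are always those of the recorded run. Clearly $\Psi$ is nonincreasing and $\Psi(0)\le W$. The loads are piecewise linear with at most $|E|+1$ pieces, so $\Psi(z)$ can be computed from the record in polynomial time.

LEMMA 4.1. *Given the recorded run and $z$, one can find in polynomial time a cover $F$ with $c_{x\vee z}(F)\le2\Psi(z)$, provided covers can be recognized in polynomial time.*

*Proof.* Say that $e$ *enters* at the first time when $\ell_e(t)\ge c_{x\vee z}(e)$. Let $E_t$ be the set of edges that have entered by time $t$. It contains all edges that are tight at time $t$, so at the end of the run it is a cover.

Scan this cover in nonincreasing order of entry time, and delete each edge whose removal leaves a cover. Let $F$ be the result, and put $F_t=F\setminus E_t$. The price $c_{x\vee z}(e)$ is at most the load of $e$ when it enters. It therefore suffices to show that, at every time $t$, there are at most $2\gamma_z(t)$ pairs consisting of a core and an edge of $F_t$ crossing it. We may assume $F_t\neq\emptyset$.

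The set $F_t$ covers the members of $\mathcal F$ that $E_t$ does not cross. It is a minimal cover of them, because all of $E_t$ was still present when the edges of $F_t$ were scanned. Take witness sets for $F_t$ by (F1) and (F3). Together with $V$, they form a tree under inclusion.

Map each vertex to the smallest node of this tree that contains it. An edge $e\in F_t$ crosses only the witness set $S_e$, so its ends map to $S_e$ and the parent of $S_e$. Thus the edges of $F_t$ correspond to the edges of the tree.

No edge of $E_t$ crosses a witness set. In particular no tight edge does, so by (F2) all vertices of a core map to one node. An edge that attaches a core to $v$ lies in $E_t$, so $v$ maps to that node too. Each group therefore maps to a single node.

Mark the nodes that receive a group; there are at most $\gamma_z(t)$ of them. Every minimal witness set contains a core and is marked. So every unmarked node other than the root has degree at least two, and the marked nodes have total degree at most $2\gamma_z(t)$. This total degree bounds the number of pairs above. ∎

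The next lemma shows that $\Psi$ is small at any levels that make some cover cheap.

LEMMA 4.2. *Let $x'$ be a vector of levels, and let $F^*$ be a cover whose edges are oriented. For $e\in F^*$ with head $v$, put $y_e=g_{e,v}(x'_v)$. Then*
$$\Psi(x')\le W/32+67\,x'(V)+2\,y(F^*).$$

*Proof.* If $e\in F^*$ has head $v$, the Lipschitz property gives
$$c_x(e)\le g_{e,v}(0)\le x'_v+y_e.\tag{4.2}$$
Also, if $e$ crosses a core at time $t$, then its ends have never shared a core. We obtain the following fact.

$(*)$ If $e$ crosses a core at time $t$, then its load from $v$ equals the total time that $v$ has spent in cores up to $t$.

A core at time $t$ *survives* if it is contained in a core at every time in $[t,33t/32]$. For each set $S\in\mathcal F$, fix an edge of $F^*$ that crosses it. Consider a core $S$ at time $t$, and let its edge be $e$, with tail $w$ and head $v$. We assign $S$ to the first case below that applies, and bound the contribution of each case to $\Psi(x')$.

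1. *$S$ does not survive.* A core contains a core from every earlier time. Following such a chain backwards, each core at time $33t/32$ contains a surviving core from time $t$. So at most $\nu(t)-\nu(33t/32)$ cores fail to survive. The integral of this quantity is $W/33$.

2. *$v\in S$, and the load of $e$ from $v$ is below $x'_v$.* By $(*)$, for a given $v$ this happens for total time at most $x'_v$, and to one core at a time. The contribution is at most $x'(V)$.

3. *$v\in S$, and the load of $e$ from $v$ is at least $x'_v$.* This load grows at unit rate. By (4.2), for a given $e$ the case lasts for total time at most $y_e$. The contribution is at most $y(F^*)$.

4. *$w\in S$, and the load of $e$ from $w$ is below $y_e$.* Again the contribution is at most $y(F^*)$.

5. *$S$ survives, $w\in S$, and the load of $e$ from $w$ is at least $y_e$.* Then $S$ is attached to $v$, and we call $v$ *busy* at time $t$.

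All cores in case 5 with the same $v$ lie in one group. It remains to show that each $v$ is busy for total time at most $66x'_v$.

Suppose $v$ is busy at a time $t\ge64x'_v$, because of $S$ and $e$. Since $S$ survives, $w$ lies in a core throughout $[t,t+2x'_v]$. By (4.2), the edge $e$ needs at most $x'_v$ further load to become tight. So $v$ lies in the same core as $w$ throughout $[t+x'_v,\,t+2x'_v]$.

By $(*)$, after time $t+2x'_v$ every edge $e'$ with head $v$ that crosses a core has load at least $x'_v$ from $v$. If it also had load at least $y_{e'}$ from its tail, it would be tight by (4.2) and could not cross a core. Hence $v$ is never busy after $t+2x'_v$. The busy times from $64x'_v$ onward thus lie in an interval of length $2x'_v$, as required. ∎

LEMMA 4.3. *For all vectors of levels $z$ and $x'$,*
$$\Psi(z)-\Psi(x')\le\sum_{v}\bigl(\Psi(z)-\Psi(z\vee x'_v\mathbf 1_v)\bigr).$$

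*Proof.* At any fixed time, raising the level of $v$ adds edges to the graph on the cores that defines the groups. By submodularity of the graphic matroid rank, adding several edge sets together reduces the number of components by at most the sum of their separate reductions. Integrate over time and use $\Psi(z\vee x')\le\Psi(x')$. ∎

### 4.2 Arbitrary Connectivity Requirements

Scale the listed numbers to integers, and let $D$ consist of these numbers and $0$. Fix an optimal solution $x^*\in D^V$, of cost OPT. The case $\mathrm{OPT}=0$ is easy to recognize, so assume $\mathrm{OPT}\ge1$.

**Layers.** Let $r(S)$ be the largest requirement of a pair separated by $S$. The *deficiency* of $S$ in an edge set $H$ is $r(S)-|\delta(S)\cap H|$. We maintain levels $x$ and a chain
$$\emptyset=H_{k+1}\subseteq H_k\subseteq\dots\subseteq H_1$$
such that every set has deficiency at most $j-1$ in $H_j$. In particular, $H_1$ meets all requirements. The $j$th *layer* is $Z_j=H_j\setminus H_{j+1}$.

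Let $\mathcal F_j$ be the family of sets with deficiency exactly $j$ in $H_{j+1}$. The sets of maximum positive deficiency form an uncrossable family [8], so $\mathcal F_j$ is uncrossable (possibly empty). Its cores can be found, and its covers recognized, by maximum flow computations. The available edges for $\mathcal F_j$ are those outside $H_{j+1}$. Both $Z_j$ and the available edges that are active under $x^*$ cover $\mathcal F_j$.

**Stages.** For now, assume that we know a number $B$ with $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$, as well as
$$p=\min\bigl\{\max(1,\lceil\varepsilon(\Gamma)\rceil),\ \lceil2\log_2n\rceil\bigr\}.$$
Let $L\ge0$ be the least integer with $2^{p(L+1)}\ge n^2$. Then either $p\ge\varepsilon(\Gamma)$ or $L=0$. The algorithm has stages $l=L,L-1,\dots,0$, with parameters
$$X_l=2^{-l}B,\qquad Y_l=2^{pl}B,\qquad T_l=2500\,Y_l.$$

We start with $x=0$ and $H_k=\dots=H_1=\{e:c_0(e)\le B\}$. This set contains every edge that is active under $x^*$, so the chain is valid. Every layer has price at most $n^2B\le T_{L+1}$.

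In stage $l$, layer $j$ is *expensive* if $c_x(Z_j)>T_l$. Put $b_j=c_x(Z_j)$ if layer $j$ is expensive and $b_j=0$ otherwise, with $b_{k+1}=0$. Our potential is
$$\Omega=\sum_{j=1}^k8^jb_j.$$
The stage repeats the following round as long as some layer is expensive.

1. For each expensive layer $j$, record a run for $\mathcal F_j$ with prices $c_x$, and let $\Psi_j$ be the resulting function. Put $\Psi=\sum 8^j\Psi_j$, summing over the expensive layers.

2. Start with $z=0$. Repeatedly choose $v\in V$ and $\xi\in2^{-l}D$ with $0<\xi\le X_l$ that maximize $(\Psi(z)-\Psi(z\vee\xi\mathbf 1_v))/\xi$, and replace $z$ by $z\vee\xi\mathbf 1_v$. Stop when the chosen values $\xi$ sum to at least $3X_l$, or when no choice decreases $\Psi$.

3. For each expensive layer $j$, let $F_j$ be the cover of $\mathcal F_j$ that Lemma 4.1 gives for $z$. For every other layer, let $F_j=Z_j$.

4. Replace $x$ by $x\vee z$. Simultaneously for $j=1,\dots,k$, replace $H_j$ by
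$$H'_j=H_{j+1}\cup F_j\cup F_{j+1}\cup\dots\cup F_k.$$

The new sets are nested. Since $F_j$ is disjoint from $H_{j+1}$ and covers $\mathcal F_j$, every set has deficiency at most $j-1$ in $H'_j$. So the chain stays valid.

LEMMA 4.4. *A round of stage $l$ increases $x(V)$ by at most $4X_l$ and at least halves $\Omega$.*

*Proof.* The first claim follows from the stopping rule. For the second, put $x'=2^{-l}x^*$, so that $x'(V)\le X_l\le Y_l$.

Fix an expensive layer $j$. Among the available edges that are active under $x^*$, choose a minimal cover $F^*$ of $\mathcal F_j$. A cycle crosses every set an even number of times, so $F^*$ is a forest. Root its trees and orient each edge from child to parent. An edge $e$ with tail $w$ and head $v$ satisfies $g_{e,v}(x^*_v)\le x^*_w$. Since $p\ge\varepsilon(\Gamma)$ or $l=0$,
$$y_e=g_{e,v}(2^{-l}x^*_v)\le2^{pl}x^*_w.$$
Each vertex is the tail of at most one edge, so $y(F^*)\le Y_l$. Lemma 4.2, inequality (4.1) and $b_j>2500\,Y_l$ now give
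$$\Psi_j(x')\le b_j/32+69\,Y_l\le b_j/16.$$
The same vector $x'$ serves for all $j$. Hence $\Psi(x')\le\Omega/16$, while $\Psi(0)\le\Omega$ by (4.1).

Lemma 4.3 also holds for the weighted sum $\Psi$, and each pair $(v,x'_v)$ with $x'_v>0$ is a candidate in step 2. So the best ratio in that step is at least $(\Psi(z)-\Psi(x'))/X_l$ whenever this quantity is positive. Choosing $\xi$ therefore multiplies the positive part of $\Psi(z)-\Psi(x')$ by at most $1-\xi/X_l\le e^{-\xi/X_l}$. Under either stopping condition,
$$\Psi(z)\le\Psi(x')+e^{-3}\Omega\le\Omega/8.$$
Write $c'=c_{x\vee z}$. By Lemma 4.1,
$$\sum_{j\text{ expensive}}8^jc'(F_j)\le\Omega/4.\tag{4.3}$$

The new $j$th layer is contained in $F_j\cup(Z_{j+1}\setminus F_{j+1})$. The second set is empty unless $j<k$ and layer $j+1$ was expensive, so its price is at most $b_{j+1}$. Let $b'_j$ be the new value of $b_j$. There are three cases.

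- If layer $j$ was expensive, then $b'_j\le c'(F_j)+b_{j+1}$.
- If layer $j$ was not expensive but layer $j+1$ was, then $b'_j\le T_l+b_{j+1}\le2b_{j+1}$.
- Otherwise the new layer is contained in $Z_j$, and $b'_j=0$.

With (4.3), the new potential is at most $\Omega/4+2\sum_j8^jb_{j+1}\le\Omega/4+\Omega/4$. ∎

*Proof of Theorem 1.1.* At the start of stage $l$, every layer has price at most $T_{l+1}=2^pT_l$. So $\Omega\le2^{3k+p+1}T_l$. As long as some layer is expensive, $\Omega>8T_l$. By Lemma 4.4 the stage ends within $3k+p$ rounds, and then every layer has price at most $T_l$.

After stage $0$ we therefore have
$$x(V)\le\sum_{l\ge0}(3k+p)\cdot4\cdot2^{-l}B=8(3k+p)B,\qquad c_x(H_1)\le kT_0=2500\,kB.$$
The set $H_1$ meets all requirements. It can be activated at cost at most $x(V)+c_x(H_1)=O(k+p)\cdot\mathrm{OPT}$.

Feasibility implies $k<n$, and step 2 chooses each candidate at most once. So every round takes polynomial time.

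Finally, we need not know $B$ or $p$. Try every power of two $B\le2n\max D$ for which the initial chain is valid, and every $p\le\lceil2\log_2n\rceil$. Allow at most $3k+p$ rounds per stage. Every trial ends with a feasible solution, and we return the cheapest. ∎

## 5 Future Work

Our classification covers edge connectivity in undirected graphs. For vertex connectivity, the deficient cuts need not form an uncrossable set family, so Lemma 4.1 does not apply. It would be interesting to know whether finite elasticity characterizes constant-factor approximability there too, for every fixed $k$.

Our lower bounds treat $k$ as a constant. When $k$ grows with $n$, Theorem 1.4 shows that some classes of infinite elasticity admit a ratio much smaller than $k$. Which classes have a polylogarithmic ratio for all $k$? It also remains to derandomize the reduction behind Theorem 1.3.
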